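\documentclass[preprint,11pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hin}{h^{\mathrm{in}}}
\newcommand{\hout}{h^{\mathrm{out}}}

\begin{document}
\begin{frontmatter}
\title{On the Dual Drazin Inverse of an Arbitrary Digraph with Generic Dual-Number Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each arc of a dual-number-weighted digraph is either appreciable or infinitesimal. We ask what this information alone says about the dual Drazin inverse, and answer the question for every digraph when the weights are generic. The appreciable index, the dual index, the existence of the dual Drazin inverse, and the positions of its appreciable, infinitesimal and zero entries are all read off from walks that run backwards along a maximum family of disjoint cycles. They can be computed in deterministic polynomial time. In particular, we obtain the zero pattern of the Drazin inverse of a generic complex matrix with any prescribed digraph. We also extend Poljak's formula for the generic ranks of matrix powers to dual numbers, and show that the corresponding formula over $\mathbb{C}[\eps]/(\eps^m)$ is false for every $m\ge3$. The results are applied to symmetric digraphs, linked stars and Dutch windmills.
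\end{abstract}
\end{frontmatter}

\section{Introduction}
A dual number $a+\eps a_0$, with $\eps^2=0$, records a quantity together with its first-order variation. It is appreciable if $a\ne0$ and infinitesimal otherwise. In a network with dual weights, an appreciable arc is a link that is present before a perturbation, and an infinitesimal arc is a link that the perturbation creates.

Generalized inverses of dual matrices may fail to exist. In 2023, Zhong and Zhang \cite{ZZ} gave algebraic criteria for the existence of the dual Drazin inverse. In 2024, Wang et al.\ \cite{WLJL} introduced a weak dual Drazin inverse, which always exists and agrees with the dual Drazin inverse whenever the latter is defined. In 2026, Zhao, Zhang, Li and Hall \cite{ZZLH} introduced dual-number-weighted digraphs. Assuming existence and certain identities among the weights, they derived formulas for the dual Drazin inverses of double stars, linked stars and Dutch windmills.

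For complex matrices, much is known about what the digraph determines when the nonzero entries are generic. If the diagonal is nonzero, the digraph of the inverse is the transitive closure; see \cite{Gilbert}. Britz \cite{Britz} described the zero pattern of the Moore--Penrose inverse. Gansner \cite{Gansner} and Saks \cite{Saks} found the Jordan form for acyclic digraphs, and Poljak \cite{Poljak} found the ranks of all powers for arbitrary digraphs. For group and Drazin inverses, the descriptions known to us concern special classes. These include paths \cite{COD}, digraphs built from stars \cite{AMP1,MNS,Nandi}, and oriented windmills with equal blades \cite{AMP2}.

These two lines of work suggest the following question. Suppose that we know only which arcs are appreciable and which are infinitesimal. Does the dual Drazin inverse exist, what is its digraph, and what are the indices and ranks attached to the adjacency matrix? We answer this for all digraphs and generic weights. To our knowledge, the description of the digraph of the inverse is new even for complex matrices. The zeros that we find persist whenever one explicit polynomial $\Delta$ in the weights is nonzero. The formulas of \cite{ZZLH} for double stars and linked stars concern weights with $\Delta=0$, so they complement our results and do not follow from them.

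The paper is arranged as follows. Section 2 fixes notation and collects four lemmas. In Section 3, we expand the weak dual Drazin inverse over walks and deduce its generic digraph and the generic existence criterion. We then characterize the digraphs that are reproduced by generic inversion. Finally, we prove the dual analogue of Poljak's theorem and show that it fails in every higher order. Section 4 treats symmetric digraphs and oriented windmills with blades of arbitrary lengths.

\section{Preliminaries and key lemmas}
Let $\mathbb{DC}=\mathbb{C}[\eps]/(\eps^2)$. For $\hA=A+\eps A_0\in\mathbb{DC}^{n\times n}$, put
\[
\Phi(\hA)=\begin{pmatrix}A&A_0\\O&A\end{pmatrix},\qquad
\rank(\hA)=\rank\Phi(\hA)-\rank A .
\]
The map $\Phi$ is an injective homomorphism of complex algebras. As in \cite{ZZLH}, the \emph{appreciable index} is $k=\Ind_s(\hA)=\Ind(A)$. The \emph{dual index} $\Ind(\hA)$ is the least $t\ge k$ with $\rank(\hA^t)=\rank A^t$. We take both to be $0$ when $A$ is nonsingular. The \emph{dual Drazin inverse} $\hA^D$, if it exists, is the solution of
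\begin{equation}\label{def}
\hA^{k+1}\widehat X=\hA^k,\qquad \widehat X\hA\widehat X=\widehat X,\qquad \hA\widehat X=\widehat X\hA .
\end{equation}

The Drazin inverse of $\Phi(\hA)$ is a polynomial in $\Phi(\hA)$. It therefore equals $\Phi(\hA^d)$ for a unique dual matrix $\hA^d$, which is a polynomial in $\hA$ with complex coefficients and has standard part $A^D$. This is the \emph{weak dual Drazin inverse} of \cite{WLJL}. Write $\hA^\pi=I-\hA\hA^d$ and
\[
\hA^{[j]}=\begin{cases}\hA^j\hA^\pi,&j\ge0,\\ -(\hA^d)^{-j},&j<0.\end{cases}
\]
The first lemma gathers standard facts; compare \cite{Rothblum,WLJL}.

\begin{lemma}\label{basic}
Let $\hA\in\mathbb{DC}^{n\times n}$, $k=\Ind_s(\hA)$ and $t=\Ind(\hA)$.
\begin{enumerate}
\item[(i)] We have $t=\Ind\Phi(\hA)\le2n$, and $t$ is the least $j\ge0$ with $\hA^{[j]}=O$.
\item[(ii)] The inverse $\hA^D$ exists if and only if $t=k$, and then $\hA^D=\hA^d$.
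\item[(iii)] If $z\ne0$ is smaller in modulus than every nonzero eigenvalue of $A$, then
\begin{equation}\label{laurent}
(zI-\hA)^{-1}=\sum_{j\in\mathbb{Z}}\hA^{[j]}z^{-j-1}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The index of $\Phi(\hA)$ is the least $j\geq 0$ with $\hA^j\hA^\pi=O$. Taking standard parts shows that it is at least $k$. If $A$ has $\rho$ nonzero eigenvalues, counted with multiplicity, then $\Phi(\hA)$ has $2\rho$. Hence, for $j\ge k$, the equality $\rank(\hA^j)=\rank A^j$ says that $\rank\Phi(\hA)^j=2\rho$, that is, $j\ge\Ind\Phi(\hA)$. This proves (i). Applying $\Phi$ to \eqref{def} gives (ii). For (iii), expand the resolvent of $\Phi(\hA)$ in a geometric series on each block of its core-nilpotent decomposition.
\end{proof}

A \emph{dual digraph} $G$ consists of a vertex set $V=\{1,\dots,n\}$ and two disjoint sets $E_s,E_\eps\subseteq V\times V$, the \emph{appreciable} and the \emph{infinitesimal} arcs. Loops are allowed. Every dual matrix $\widehat X$ has a dual digraph $D(\widehat X)$, formed by its appreciable entries and its nonzero infinitesimal entries.

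Let $L(G)$ be the complex vector space of all $A+\eps A_0$ such that $A$ is supported on $E_s$ and $A_0$ on $E_s\cup E_\eps$. The entry on an arc $e$ is denoted by $\widehat a_e$, and its standard part by $a_e$. A property holds for \emph{generic} $\hA\in L(G)$ if it holds outside the zero set of some nonzero polynomial on $L(G)$. It then also holds for almost all real weights and for almost all positive weights.

A \emph{cycle family} is a set of vertex-disjoint directed cycles, possibly empty, all of whose arcs are appreciable. Let $r$ be the largest number of vertices covered by a cycle family. A family that covers $r$ vertices is called \emph{maximum}. For $\hA\in L(G)$, all principal minors of $A$ of size greater than $r$ vanish. Thus
\begin{equation}\label{charpoly}
\det(zI-A)=z^{n-r}g(z),\qquad g(0)=(-1)^r\Delta,
\end{equation}
where $g$ is a polynomial and $\Delta$ is the sum of the principal minors of size $r$ (with $\Delta=1$ if $r=0$). We call $\hA\in L(G)$ \emph{regular} if $\Delta\ne0$. Equivalently, $A$ has exactly $r$ nonzero eigenvalues, counted with multiplicity.

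\begin{lemma}\label{rational}
Fix $j\in\mathbb{Z}$. On the regular matrices in $L(G)$, both parts of every entry of $\hA^{[j]}$ are polynomials on $L(G)$ divided by a power of $\Delta$.
\end{lemma}
\begin{proof}
We have $(zI-\hA)^{-1}=R+\eps RA_0R$, where $R=z^{r-n}g(z)^{-1}\operatorname{adj}(zI-A)$. Expand $g(z)^{-1}$ at $z=0$ and compare with \eqref{laurent}.
\end{proof}

The \emph{order} $o(e)$ of an arc is $0$ if it is appreciable and $1$ if it is infinitesimal. The order $o(W)$ of a walk is the sum of the orders of its arcs, counted with multiplicity. Directed walks $(v_0,\dots,v_p)$ of length $p$ are \emph{independent} if, for each $i$, their $i$th vertices are distinct.

\begin{lemma}[Poljak \cite{Poljak}]\label{poljak}
For a generic complex matrix $M$ with a given digraph, $\rank M^p$ is the maximum number of independent walks of length $p$ in that digraph.
\end{lemma}

To compare dual numbers with higher orders, let $\mathbb{D}_m=\mathbb{C}[\eps]/(\eps^m)$ and allow the orders $o(e)$ to be any nonnegative integers. A \emph{$\mathbb{D}_m$-weighting} is a matrix $\hA$ supported on the arcs, with $\widehat a_e\in\eps^{o(e)}\mathbb{D}_m$. Let $\rho_m(\widehat X)$ be the complex dimension of the submodule of $\mathbb{D}_m^n$ generated by the rows of $\widehat X$. Then $\rho_1$ is the usual rank and $\rho_2(\widehat X)=\rank\Phi(\widehat X)$. Define
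\begin{equation}\label{mu}
\mu_m(p)=\max_{\mathcal W}\sum_{W\in\mathcal W}\bigl(m-o(W)\bigr),
\end{equation}
where $\mathcal W$ ranges over the families of independent walks of length $p$, including the empty one.

\begin{lemma}\label{upper}
Every $\mathbb{D}_m$-weighting satisfies $\rho_m(\hA^p)\le\mu_m(p)$.
\end{lemma}
\begin{proof}
Lift each weight to $\eps^{o(e)}\mathbb{C}[[\eps]]$. Let $s_1,\dots,s_q$ be the exponents smaller than $m$ in the Smith form of the $p$th power of the lifted matrix, and let $s$ be their sum. Then $\rho_m(\hA^p)=qm-s$, and some $q\times q$ minor of this power has $\eps$-adic valuation $s$. By the Cauchy--Binet formula, that minor is a signed sum of the weights of families of $q$ independent walks. One of these families must have total order at most $s$, so $\mu_m(p)\ge qm-s$.
\end{proof}

\section{Main results}
In this section, $G$ is an arbitrary dual digraph, $\cC$ is a fixed maximum cycle family, and $U$ is the set of vertices covered by $\cC$. A \emph{backward step} goes from $v$ to $u$, where $uv$ is an arc of $\cC$.

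\begin{definition}
A \emph{segment} is either a single vertex outside $U$ or a nonempty sequence of consecutive backward steps. A \emph{$\cC$-walk} is a sequence
\[
W=\sigma_0e_1\sigma_1\cdots e_q\sigma_q\qquad(q\ge0),
\]
where each $\sigma_i$ is a segment and $e_i$ is an arc not in $\cC$ from the last vertex of $\sigma_{i-1}$ to the first vertex of $\sigma_i$. Suppose that $W$ has $b=b(W)$ backward steps, along the arcs $f_1,\dots,f_b$, and that $c$ of its segments lie in $U$. Its \emph{height}, \emph{order} and \emph{weight} are
\[
h(W)=q-b,\qquad o(W)=\sum_{i=1}^q o(e_i),\qquad
w(W)=(-1)^c\,\frac{\widehat a_{e_1}\cdots\widehat a_{e_q}}{\widehat a_{f_1}\cdots\widehat a_{f_b}} .
\]
\end{definition}

The entries of a positive power of a matrix are sums over walks. The next theorem is a counterpart for the matrices $\hA^{[j]}$. Its proof adapts the Neumann series argument familiar from ordinary inverses. The choice of $\cC$ is an optimal assignment, a standard device in the structural analysis of polynomial matrices \cite{Murota}.

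\begin{theorem}\label{walk}
Let $\hA\in L(G)$ satisfy $|a_e|>2n$ on the arcs of $\cC$ and $|a_e|\le1$ on all other arcs. Then $\hA$ is regular and, for every $j\in\mathbb{Z}$,
\begin{equation}\label{walksum}
(\hA^{[j]})_{uv}=\sum_W w(W),
\end{equation}
where $W$ ranges over the $\cC$-walks of height $j$ from $u$ to $v$. The sum converges absolutely.
\end{theorem}
\begin{proof}
Choose $\zeta>n$ with $|a_e|>2\zeta$ on $\cC$, and choose $\theta$ with $1<\theta<\zeta/n$. For $\delta>0$, the norm $\|a+\eps a_0\|=|a|+\delta|a_0|$ is submultiplicative. Take $\delta$ so small that $\|\widehat a_e^{\,-1}\|\le1/(2\zeta)$ on $\cC$ and $\|\widehat a_e\|\le\theta$ on the other arcs. For matrices we use the associated maximum row sum norm.

Write $\hA=\widehat C+\widehat F$, where $\widehat C$ carries the arcs of $\cC$ and $\widehat F$ the remaining arcs. Let $J$ be the diagonal projection onto the coordinates outside $U$. Let $\widehat S$ have $(v,u)$-entry $\widehat a_{uv}^{\,-1}$ for each arc $uv$ of $\cC$, and zeros elsewhere. On the coordinates in $U$, the matrix $\widehat S$ is the inverse of $\widehat C$. Hence, for $|z|=\zeta$,
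\[
K(z):=(zI-\widehat C)^{-1}=z^{-1}J-\sum_{i\ge1}z^{i-1}\widehat S^{\,i}.
\]
In each row, the norms of all terms on the right add up to at most $1/\zeta$. Since $\|\widehat F\|\le n\theta<\zeta$, the series
\begin{equation}\label{neumann}
(zI-\hA)^{-1}=\sum_{q\ge0}K(z)\bigl(\widehat FK(z)\bigr)^q
\end{equation}
converges absolutely and uniformly on this circle, even after all products are multiplied out. Each factor $K(z)$ contributes a segment, and each factor $\widehat F$ an arc not in $\cC$. A segment with $i\ge0$ steps carries the factor $z^{i-1}$, together with a minus sign if $i\ge1$. Thus the $(u,v)$-entry of \eqref{neumann} is
\begin{equation}\label{allwalks}
\sum_W w(W)z^{-h(W)-1},
\end{equation}
summed over all $\cC$-walks from $u$ to $v$.

It remains to show that \eqref{laurent} is valid on the same circle. Let $C$ and $F$ be the standard parts of $\widehat C$ and $\widehat F$. The estimate above shows that $zI-C-sF$ is invertible for $|z|=\zeta$ and $0\le s\le1$. Therefore $A$ and $C$ have equally many eigenvalues in $|z|\le\zeta$. This number is $n-r$, because the $r$ nonzero eigenvalues of $C$ have modulus at least $2\zeta$. By \eqref{charpoly}, which rests on the maximality of $\cC$, all these $n-r$ eigenvalues of $A$ are zero. Hence $\hA$ is regular and \eqref{laurent} holds for $|z|=\zeta$. Comparing its coefficients with those of \eqref{allwalks} completes the proof.
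\end{proof}

Let $G^{[j]}$ be the following dual digraph on $V$. The pair $uv$ is an appreciable arc if the least order of a $\cC$-walk of height $j$ from $u$ to $v$ is $0$. It is an infinitesimal arc if this least order is $1$, and it is not an arc in all other cases. Put $G^d=G^{[-1]}$. For $i=0,1$, let $h_i$ be the supremum of the heights of the $\cC$-walks of order at most $i$. We can now state the main theorem.

\begin{theorem}\label{main}
Let $G$ be any dual digraph. The numbers $h_0,h_1$ are finite, and the following hold.
\begin{enumerate}
\item[(i)] Every regular $\hA\in L(G)$ satisfies $\hA^{[j]}\in L(G^{[j]})$ for all $j$. Moreover, $\Ind_s(\hA)\le h_0+1$ and $\Ind(\hA)\le h_1+1$.
\item[(ii)] For each $j$, a generic $\hA\in L(G)$ satisfies $D(\hA^{[j]})=G^{[j]}$. In particular, for generic $\hA$,
\[
D(\hA^d)=G^d,\qquad \Ind_s(\hA)=h_0+1,\qquad \Ind(\hA)=h_1+1 .
\]
\item[(iii)] If $h_1=h_0$, a generic $\hA\in L(G)$ has a dual Drazin inverse, and $D(\hA^D)=G^d$. If $h_1>h_0$, a generic $\hA\in L(G)$ has none.
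\item[(iv)] The digraph $G^d$ and the numbers $h_0,h_1$ do not depend on $\cC$. They can be computed in deterministic polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
We first construct a weighting for which nothing cancels in \eqref{walksum}. Put $\eta_u=-1$ for $u\in U$ and $\eta_u=1$ otherwise. For real $\tau>2n$, let $\widehat T_\tau\in L(G)$ have weight $\tau$ on the arcs of $\cC$ and weight $\eta_u\eps^{o(uv)}$ on every other arc $uv$. In a $\cC$-walk, the arc $e_i$ then has a minus sign exactly when $\sigma_{i-1}$ lies in $U$. So all signs cancel in pairs, except for that of the last segment. Theorem \ref{walk} shows that $\widehat T_\tau$ is regular and that
\begin{equation}\label{test}
(\widehat T_\tau^{[j]})_{uv}=\eta_v\sum_W\tau^{-b(W)}\eps^{o(W)},
\end{equation}
where $W$ ranges over the $\cC$-walks of height $j$ from $u$ to $v$. Consequently,
\begin{equation}\label{testgraph}
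D(\widehat T_\tau^{[j]})=G^{[j]}\qquad\text{for all }j\in\mathbb{Z}.
\end{equation}
By Lemma \ref{basic}(i), $G^{[j]}$ has no arcs for $j\ge2n$, so $h_1<2n$. Also $h_0\ge-1$, since a vertex outside $U$ and a single backward step are $\cC$-walks.

(i) Suppose that $uv$ is not an appreciable arc of $G^{[j]}$. Then every term of \eqref{walksum} has standard part zero. The matrices in Theorem \ref{walk} contain a nonempty open subset of $L(G)$. By Lemma \ref{rational}, the standard part of $(\hA^{[j]})_{uv}$ therefore vanishes for every regular $\hA$. If $uv$ is not an arc of $G^{[j]}$ at all, every term of \eqref{walksum} is divisible by $\eps^2=0$, and the same argument applies to the whole entry. Taking $j=h_0+1$ gives $A^jA^\pi=O$, and taking $j=h_1+1$ gives $\hA^j\hA^\pi=O$. These are the two index bounds.

(ii) By \eqref{testgraph}, the rational functions of Lemma \ref{rational} that correspond to the arcs of $G^{[j]}$ are nonzero at $\widehat T_\tau$. They are thus nonzero generically, and (i) gives $D(\hA^{[j]})=G^{[j]}$. The cases $j=h_0$ and $j=h_1$ show that the index bounds are attained; when $h_i=-1$ there is nothing to show.

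(iii) This follows from (ii) and Lemma \ref{basic}(ii).

(iv) Independence of $\cC$ follows from (ii). To find $\cC$, give profit $1$ to each appreciable arc, add a loop of profit $0$ at each vertex that has no appreciable loop, and solve the resulting assignment problem. By \eqref{testgraph}, it remains to compute the Drazin inverse and the index of the integer matrix $\Phi(\widehat T_{2n+1})$, and the index of its diagonal block. Exact Gaussian elimination on powers of these matrices does this in polynomial time.
\end{proof}

The existence criterion can be tested one arc at a time. Among the $\cC$-walks of order $0$, let $\hin(u)$ be the largest height of one that ends at $u$, and let $\hout(v)$ be the largest height of one that starts at $v$. Both numbers lie between $-1$ and $h_0$.

\begin{corollary}\label{arcwise}
The number $h_1$ is the largest of $h_0$ and the numbers $\hin(u)+\hout(v)+1$ with $uv\in E_\eps$. Hence a generic $\hA\in L(G)$ has a dual Drazin inverse if and only if
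\[
\hin(u)+\hout(v)<h_0\qquad\text{for every infinitesimal arc }uv .
\]
In particular, it has one if all arcs are appreciable.
\end{corollary}
\begin{proof}
The $\cC$-walks of order $1$ are exactly the concatenations $W'eW''$, where $e$ is an infinitesimal arc and $W',W''$ are $\cC$-walks of order $0$.
\end{proof}

For example, take an appreciable path $1\to2\to\cdots\to k$ and add an infinitesimal arc from $u$ to $1$. The generic appreciable index is $k$, and the generic dual index is $k+u$.

When the maximum cycle family is unique, no restriction on the size of the weights is needed. The next statement is an analogue, for singular and dual matrices, of the alternating path formulas for bipartite graphs with a unique perfect matching \cite{BG,Godsil}.

\begin{corollary}
Suppose that $\cC$ is the only maximum cycle family. For each $j$, only finitely many $\cC$-walks have height $j$ and order at most $1$, and \eqref{walksum} holds for every $\hA$ with $D(\hA)=G$.
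\end{corollary}
\begin{proof}
Here $\Delta=\pm\prod a_e$, the product being taken over the arcs of $\cC$. So every $\hA$ with $D(\hA)=G$ is regular, and the left side of \eqref{test} is a Laurent polynomial in $\tau$ by Lemma \ref{rational}. Hence $b(W)$ is bounded on the walks in question. Such a walk has $2b(W)+j$ steps, so there are finitely many. Both sides of \eqref{walksum} are now rational functions that agree on an open set.
\end{proof}

Nandi \cite{Nandi} determined when group inversion preserves membership in a certain class of symmetric digraphs. Theorem \ref{main} lets us decide, for all dual digraphs, when generic inversion preserves the labelled digraph itself.

Identify dual digraphs with matrices over the ordered semiring $\{0<\eps<1\}$, in which addition $\vee$ is the maximum and $\eps^2=0$. Then $G\le H$ means $L(G)\subseteq L(H)$. The power $G^p$ records the least orders of the ordinary walks of length $p$. Thus $D(\hA^p)\le G^p$ for all $\hA\in L(G)$, with equality for generic $\hA$.

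\begin{theorem}
A dual digraph satisfies $G^d=G$ if and only if $G^3=G$.
\end{theorem}
\begin{proof}
For every $N\ge0$ we have $\hA^d=\hA^{2N+1}\bigl((\hA^2)^d\bigr)^{N+1}$, and $(\hA^2)^d$ is a polynomial in $\hA^2$. Hence
\begin{equation}\label{odd}
G^d\le H_N:=\bigvee_{p\ge N,\ p\text{ odd}}G^p .
\end{equation}

Suppose that $G^3=G$. Then $G^p=G$ for all odd $p$, so $G^d\le G$. Fix an odd $p>2n$ and a generic $\hA\in L(G)$. The matrix $\widehat Y=(\hA^d)^p$ lies in $L(G)$. It is regular, since its standard part has $r$ nonzero eigenvalues. Moreover, $\widehat Y^d=\hA^p$. Theorem \ref{main}(i), applied to $\widehat Y$, gives $G=G^p=D(\widehat Y^d)\le G^d$.

Conversely, suppose that $G^d=G$. By Theorem \ref{main}(i), the map $\hA\mapsto\hA^d$ preserves the set of regular matrices in $L(G)$. For regular $\hA$, put $\widehat X=\hA^d$ and $\widehat Z=\widehat X^d=\hA^2\hA^d$. These matrices are mutually inverse in a commutative algebra with identity $\hA\hA^d$. For small $s\in\mathbb{C}$, the matrix $\widehat X-s\widehat Z\in L(G)$ is regular, and so
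\[
(\widehat X-s\widehat Z)^d=\sum_{i\ge0}s^i\widehat Z^{2i+1}\in L(G).
\]
Thus all odd powers of $\widehat Z$ lie in $L(G)$. Since $\widehat Z^p=\hA^p$ for $p\ge2n$, we obtain $G^p\le G$ for all odd $p\ge2n$. With \eqref{odd}, this gives $G=H_N$ for every $N\ge2n$. Therefore $G^3=G^2H_{2n}=H_{2n+2}=G$.
\end{proof}

We turn to the ranks of all powers. Lemma \ref{poljak} does not apply directly to $\Phi(\hA)$, because its two diagonal blocks are equal. We show that this repetition does not affect the Jordan blocks at zero. As in the work of Gansner \cite{Gansner}, these blocks are detected by the minors of the characteristic matrix.

\begin{theorem}\label{ranks}
Let $G$ be any dual digraph, and let $\mu_m(p)$ be given by \eqref{mu}. For generic $\hA\in L(G)$ and all $p\ge1$,
\[
\rank\Phi(\hA)^p=\mu_2(p),\qquad \rank(\hA^p)=\mu_2(p)-\mu_1(p).
\]
Hence $\Phi(\hA)$ has exactly $\mu_2(p-1)-\mu_2(p)$ Jordan blocks at zero of size at least $p$, where $\mu_2(0)=2n$.
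\end{theorem}
\begin{proof}
Consider
\[
\Psi=\begin{pmatrix}A&B\\O&A'\end{pmatrix},
\]
where $A$ and $A'$ are supported on $E_s$, the matrix $B$ is supported on $E_s\cup E_\eps$, and all these entries are independent indeterminates. We claim that the substitution $A'=A$ does not change the $z$-adic valuation of any minor of $zI-\Psi$.

Take a minor with row set $R_1\sqcup R_2$ and column set $C_1\sqcup C_2$, split according to the blocks. Regard it as a polynomial in the entries of $B$. Each monomial that occurs has the form $b_{i_1j_1}\cdots b_{i_qj_q}$, where $q=|R_1|-|C_1|$, and its coefficient is
\[
\pm\det(zI-A)\bigl[R_1\setminus\{i_1,\dots,i_q\},\,C_1\bigr]\cdot
\det(zI-A')\bigl[R_2,\,C_2\setminus\{j_1,\dots,j_q\}\bigr].
\]
The substitution only renames the variables in the second factor. It therefore preserves the valuation of each factor, and hence that of the product. The valuation of the minor is the least valuation of these coefficients, both before and after the substitution. This proves the claim.

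The least valuations of the minors of each size determine the Smith form at $z=0$, and hence the Jordan blocks at zero. So a generic $\Phi(\hA)$ and a generic $\Psi$ have the same such blocks, and $\rank\Phi(\hA)^p=\rank\Psi^p$ for all $p$.

The digraph of $\Psi$ consists of two copies of $(V,E_s)$, together with an arc from the first copy of $u$ to the second copy of $v$ for each arc $uv$ of $G$. A walk of order $0$ in $G$ has a lift inside each copy. A walk of order $1$ has a lift that changes copy along its infinitesimal arc. Choose a family attaining $\mu_2(p)$ and discard its walks of order at least $2$. The lifts of the remaining walks are $\mu_2(p)$ independent walks. Lemma \ref{poljak} now gives $\rank\Psi^p\ge\mu_2(p)$, while Lemma \ref{upper} gives $\rank\Phi(\hA)^p\le\mu_2(p)$. This proves the first formula. The second follows because $\rank A^p=\mu_1(p)$, again by Lemma \ref{poljak}.
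\end{proof}

Thus the bound in Lemma \ref{upper} is attained on every digraph when $m=1$ or $m=2$. These are the only such values of $m$.

\begin{theorem}
There is an acyclic digraph on $15$ vertices, with arc orders in $\{0,1,2\}$, such that for every $m\ge3$ and every $\mathbb{D}_m$-weighting $\hA$,
\[
\rho_m(\hA^3)\le6m-7<6m-6\le\mu_m(3).
\]
\end{theorem}
\begin{proof}
Take five directed paths $a_0a_1a_2$, $b_0b_1b_2$, $c_0c_1c_2$, $x_0x_1x_2$, $y_0y_1y_2$, and add the arcs
\[
a_2x_1,\quad b_2x_0,\quad c_2x_0,\quad a_2y_0,\quad b_2y_0,\quad c_2y_1 .
\]
Give order $2$ to $b_1b_2$, order $1$ to $a_0a_1$, $c_0c_1$, $c_2x_0$ and $a_2y_0$, and order $0$ to the other arcs. The six walks
\[
a_0a_1a_2y_0,\quad a_1a_2x_1x_2,\quad b_0b_1b_2x_0,\quad
b_2y_0y_1y_2,\quad c_0c_1c_2y_1,\quad c_1c_2x_0x_1
\]
are independent and have orders $2,0,2,0,1,1$. Hence $\mu_m(3)\ge6m-6$.

An upper bound on the rank is a closed condition. We may therefore assume that each weight is $\eps^{o(e)}$ times a unit. The arcs other than $a_2x_1$, $b_2x_0$, $c_2x_0$ form a forest, so a diagonal similarity over $\mathbb{D}_m$ makes their weights equal to $\eps^{o(e)}$. Write the three remaining weights as $\alpha$, $\beta$, $\eps\gamma$, where $\alpha,\beta,\gamma$ are units with constant terms $\alpha_0,\beta_0,\gamma_0$. Identifying vertices with unit row vectors, we find that the nonzero rows of $\hA^3$ are
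\[
\begin{array}{lll}
a_0:\ \eps\alpha x_1+\eps^2y_0,\qquad & a_1:\ \alpha x_2+\eps y_1, & a_2:\ \eps y_2,\\[2pt]
b_0:\ \eps^2\beta x_0+\eps^2y_0, & b_1:\ \eps^2\beta x_1+\eps^2y_1,\qquad & b_2:\ \beta x_2+y_2,\\[2pt]
c_0:\ \eps^2\gamma x_0+\eps y_1, & c_1:\ \eps\gamma x_1+y_2, & c_2:\ \eps\gamma x_2 .
\end{array}
\]
The row module lies in the complex span $\mathcal F$ of the vectors $\eps^jx_i$ and $\eps^jy_i$ with $i+j\ge2$ and $0\le j<m$. This span has dimension $6m-6$. Define a nonzero complex linear functional $f$ on $\mathcal F$ by letting it vanish on the basis vectors with $i+j\ge3$ and setting
\[
\begin{array}{lll}
f(\eps^2x_0)=\alpha_0, & f(\eps x_1)=\beta_0, & f(x_2)=\gamma_0,\\[2pt]
f(\eps^2y_0)=-\alpha_0\beta_0,\qquad & f(\eps y_1)=-\alpha_0\gamma_0,\qquad & f(y_2)=-\beta_0\gamma_0 .
\end{array}
\]
Then $f$ vanishes on each of the nine rows. It also vanishes on their multiples by positive powers of $\eps$, which involve only basis vectors with $i+j\ge3$. Hence the row module has dimension at most $6m-7$.
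\end{proof}

\section{Applications to Symmetric Digraphs and Windmills}
We now make Theorem \ref{main} explicit for two classes of digraphs. For the first we determine generic existence, and for the second the digraph of the inverse.

\subsection{Digraphs with a Symmetric Appreciable Part}
Call $E_s$ \emph{symmetric} if $uv\in E_s$ implies $vu\in E_s$. No condition is imposed on $E_\eps$. A vertex is \emph{inessential} if some maximum cycle family misses it.

\begin{theorem}\label{symmetric}
Let $E_s$ be symmetric. If some infinitesimal arc, possibly a loop, has both ends inessential, then a generic $\hA\in L(G)$ has no dual Drazin inverse. Otherwise every regular $\hA\in L(G)$ has a dual Drazin inverse, and its dual index is at most $1$.
\end{theorem}
\begin{proof}
Call a set of appreciable arcs a \emph{transversal} if no two of them share a tail or share a head. A transversal is a vertex-disjoint union of cycles and paths. By symmetry, a path with $q$ arcs can be replaced by $2$-cycles. These cover all its $q+1$ vertices if $q$ is odd, and all but the last vertex if $q$ is even. So a transversal has at most $r$ arcs, and if it has exactly $r$, then all its paths have even length.

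It follows that $\rank A\le r$. For regular $\hA$, the matrix $A$ thus has rank $r$ and index at most $1$. If $r=n$, then $A$ is invertible, no vertex is inessential, and we are done. Let $r<n$. Then every regular $\hA$ has appreciable index $1$, and $h_0=0$.

By Theorem \ref{main}(ii), $\hin(u)=0$ if and only if column $u$ of $A^\pi$ is nonzero for generic $A$. This means that the $u$th unit vector is not in the range of $A$, or equivalently that $A$ still has rank $r$ after row $u$ is deleted. For generic $A$, this happens exactly when some transversal with $r$ arcs has no arc leaving $u$. The replacement above turns such a transversal into a maximum cycle family missing $u$. Conversely, such a family is itself such a transversal. Hence $\hin(u)$ is $0$ for inessential $u$ and $-1$ otherwise. By transposition, the same holds for $\hout$.

Corollary \ref{arcwise} now gives $h_1=1$ if some infinitesimal arc has two inessential ends, and $h_1=0$ otherwise. The assertions follow from Theorem \ref{main}(i), (iii) and Lemma \ref{basic}(ii).
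\end{proof}

A linked stars digraph is obtained from a digraph, whose vertices are called centers, by attaching leaves to each center through pairs of opposite arcs. Double stars are a special case. The Dutch windmill $D_{2\ell}^s$, with $\ell\ge2$, consists of $s$ cycles of length $2\ell$ sharing one hub, with every edge directed both ways.

\begin{corollary}
\begin{enumerate}
\item[(i)] Let $G$ be a linked stars digraph with $E_s$ symmetric, in which each center is joined to at least one of its leaves by appreciable arcs. Then every regular $\hA\in L(G)$ has a dual Drazin inverse.
\item[(ii)] Let $G$ be $D_{2\ell}^s$, with the arcs at the hub infinitesimal and all other arcs appreciable. Then a generic $\hA\in L(G)$ has no dual Drazin inverse.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The only cycle through a leaf is the $2$-cycle with its center. So a cycle family through $N$ centers covers at most $2N$ vertices. By hypothesis, this bound is attained by a family through all the centers. Hence no center is inessential, while every arc has a center as an end.

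(ii) The appreciable part consists of the isolated hub and $s$ paths with $2\ell-1$ vertices each. The hub and the ends of these paths are inessential.
\end{proof}

Infinitesimal arcs at the hub occur in \cite[Corollary 4.5]{ZZLH}. The hypothesis there says that outer products of the nonzero vectors of hub weights vanish, and this forces all hub weights to be infinitesimal. Part (ii) shows that the standing existence assumption of \cite{ZZLH} is a real restriction in that case.

\subsection{Oriented Windmills with Arbitrary Blades}
An \emph{oriented windmill} consists of directed cycles, the blades, that share a hub $c$ and are otherwise disjoint. Ara\'ujo, Maciala and Patr\'icio \cite{AMP2} found its Drazin inverse for equal blades and unit weights. For unequal blades, the generic zero pattern is governed by an additive semigroup. Write $d(u,v)$ for the directed distance from $u$ to $v$.

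\begin{theorem}
Let $G$ be an oriented windmill with appreciable arcs and blade lengths $\ell=\ell_1\ge\ell_2\ge\dots\ge\ell_s\ge2$. Let $\Gamma$ be the set of nonnegative integer combinations of $\ell-\ell_2,\dots,\ell-\ell_s$, including $0$. A generic $\hA\in L(G)$ has a dual Drazin inverse. Its $(u,v)$-entry is appreciable if
\[
d(u,c)+d(c,v)+1-\ell\in\Gamma ,
\]
and is zero otherwise.
\end{theorem}
\begin{proof}
Existence follows from Corollary \ref{arcwise}. All cycles pass through $c$, so we may take the first blade as $\cC$. Put $N=d(u,c)+d(c,v)+1-\ell$, and note that $N<\ell$. By Theorem \ref{main}, we must show that a $\cC$-walk of height $-1$ from $u$ to $v$ exists if and only if $N\in\Gamma$.

A $\cC$-walk of height $-1$ that avoids $c$ is a single backward step, and then $N=0$. Any $\cC$-walk that meets $c$ can be cut at its visits to $c$ into an initial piece, closed pieces and a final piece. A closed piece runs backward around the first blade, with height $-\ell$, or forward around a blade $i\ge2$, with height $\ell_i$. If $u\in U\setminus\{c\}$, the initial piece is backward and has height $d(u,c)-\ell$. Otherwise it has height $d(u,c)$, and we call it forward even if it is empty. The same applies to the final piece, with $d(c,v)$ in place of $d(u,c)$.

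A sequence of such pieces is a $\cC$-walk exactly when no two forward pieces are adjacent. If its closed forward pieces use the blades $i_1,\dots,i_f$, it therefore has $f+1+q$ backward pieces for some $q\ge0$. Its height is
\[
N-1-\sum_{\nu=1}^f(\ell-\ell_{i_\nu})-q\ell .
\]
Since $N<\ell$, height $-1$ forces $q=0$ and $N\in\Gamma$.

Conversely, let $N=\sum_{\nu=1}^f(\ell-\ell_{i_\nu})$ with all $i_\nu\ge2$. Alternating forward and backward pieces gives a $\cC$-walk with $q=0$, unless $f=0$ and $u,v\in U\setminus\{c\}$. In that case $N=0$ says that $vu$ is an arc of $\cC$, and one backward step is the required walk.
\end{proof}

For equal blades, $\Gamma=\{0\}$, and the condition becomes $d(u,c)+d(c,v)=\ell-1$. This agrees with the pattern found for unit weights in \cite[Theorem 3.3]{AMP2}.

\end{document}
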